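\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\H{\mathcal{H}}
\def\A{\mathfrak{A}}
\def\B{\mathfrak{B}}
\def\T{\mathbb{T}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\view{{\sf View}}
\def\eps{\varepsilon}

\title{\LARGE \bf Statistical Privacy Beyond the Average: A Characterization for Analytic Functions with Nonvanishing Partial Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Katz and Chopra showed that a network can average bounded real inputs with perfect privacy against every passive coalition that is not a vertex cut. This paper determines which other functions can be computed privately, among the real-valued analytic functions on a box whose first partial derivatives vanish nowhere. The network is any connected graph, and messages are real numbers of unlimited precision. The coalitions form either any family closed under subsets or the family of all sets that are not vertex cuts. We prove that an exact, perfectly private protocol exists if and only if no coalition is a vertex cut and, whenever two coalitions partition the agents, one of them affects the function only through one smooth aggregate of its inputs. Otherwise error and leakage cannot both be made small, even with infinitely many rounds. Thus two-party partition arguments, which are incomplete for finite functions, are complete for this class. For $n\ge4$ scalar inputs, a function in the class is private against $\lceil n/2\rceil$ agents exactly when it has the form $F(s_j,\sum_{i\ne j}h_i(s_i))$, with $h_i$ continuous and $F$ injective in its second argument. One masked sum then protects it against every coalition that is not a vertex cut.
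\end{abstract}

\section{Introduction}

\emph{Distributed average consensus} is often a step in a larger computation. In sensor fusion or distributed optimization, the agents want a nonlinear function of their inputs. The averages computed along the way may reveal more than that function does.

Privacy for the average itself is well understood. Gupta, Katz and Chopra~\cite{gkc}, extending their protocol for integers~\cite{gkc18}, hide bounded real inputs with masks that cancel modulo one. A passive coalition that is not a vertex cut learns only the sum, even if it contains most of the agents. They close by observing that the masks also apply to functions $g(\sum_i h_i(s_i))$. We ask which functions of real inputs admit this guarantee under \emph{any} protocol. More generally, against which coalitions can a given function be protected?

Work on nonlinear functions of real inputs has mostly allowed some leakage. The optimization protocol in~\cite{ggcv} has a guarantee in relative entropy, and its authors note the difficulty of revealing only the minimizer. Analog secret sharing~\cite{sma} and differentially private multiplication~\cite{cdjc,hc} trade privacy against accuracy. Yu et al.~\cite{yghl} bound the leakage of nonlinear aggregation in terms of mutual information. Chor et al.~\cite{cgk95} study countably infinite domains, with discrete messages.

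More is known for finite domains. Every function is privately computable with an honest majority~\cite{bgw,ccd}, and more generally when no two coalitions cover all the agents~\cite{hm}. Without this assumption, characterizations are known for two parties~\cite{kush,beaver} and for special classes such as Boolean functions. The latter obey a zero--one law: privacy against $\lceil n/2\rceil$ agents implies privacy against any number~\cite{ck}.

The standard impossibility proof is a \emph{partition argument}, which splits the agents into two coalitions and applies the two-party theory. Chor and Ishai~\cite{ci} showed that such arguments do not characterize privacy for general finite functions. The zero--one law also fails for them~\cite{cgk94}. We show that both statements hold for a broad class of real functions.

\subsection{Summary of Contribution}

Call a real-valued function on a box \emph{regular} if it is analytic and its first partial derivatives vanish nowhere. An analytic function that depends on all its variables is regular near almost every point. Informally, a set of agents is \emph{separable} if its inputs affect the function only through one smooth aggregate. Equation~\eqref{eq:module} below is an explicit test for this.

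Fix a regular function and a connected network. Let the coalitions form a family closed under subsets, or the family of all sets that are not vertex cuts. Theorem~\ref{thm:main} shows that the following are equivalent:
\begin{enumerate}
\item There are protocols with arbitrarily small error and statistical leakage.
\item No coalition is a vertex cut, and of any two complementary coalitions at least one is separable.
\item There is an exact, perfectly private protocol with finitely many rounds of real messages.
\end{enumerate}

For $n\ge4$ scalar inputs on a $2$-connected network, Corollary~\ref{cor:01} identifies the regular functions that admit the guarantee of~\cite{gkc}. They are the functions of a sum, except that one agent may combine its own input with the sum in any regular way. The same functions are exactly those private against $\lceil n/2\rceil$ agents on a complete network. Corollary~\ref{cor:tree} treats trees.

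The main step is to turn a condition on each partition separately into one protocol that is private against all coalitions at once. We write the function as a formula whose additions require no interaction. At each other gate, some coalitions can already deduce the gate's inputs from their own inputs and the final output. The partition condition implies that no two of the remaining coalitions cover the network. Each gate can therefore be evaluated by honest-majority methods, even when the network has no honest majority.

The structure of separable sets is due to Leontief~\cite{leontief} and Gorman~\cite{gorman}. We rederive the form we need using modular decomposition~\cite{er}. The converse adapts the two-party arguments of~\cite{kush,mpr,kmr} to real messages and infinite executions.

\section{Notation and Preliminaries}

We write $\T=\R/\Z$ and identify it with $[0,1)$. The statistical distance of two distributions is $\sup_E|P(E)-P'(E)|$. Two sets \emph{overlap} if they intersect and neither contains the other.

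The network is a connected undirected graph $\G=(\V,\E)$, where $\V=\{1,\dots,n\}$ and $n\ge2$. The set of neighbors of $i$ is $N_i$. A set $\C\subseteq\V$ is a \emph{vertex cut} if deleting it leaves at least two connected components. Given $\C$, we write $\H=\V\setminus\C$. Following~\cite{hm}, a family of subsets of $\V$ is $Q^2$ if no two of its members, equal or not, have union $\V$.

A \emph{sharing} of $z\in\T$ is a vector in $\T^n$ with sum $z$, whose $i$th entry is held by agent $i$. To \emph{mask} a sharing, each agent $i$ sends an independent uniform $r_{ij}\in\T$ to each neighbor $j$. It then adds $\sum_{j\in N_i}(r_{ji}-r_{ij})$ to its entry.

We use two known results. The first is Lemma~2 of~\cite{gkc}, applied to the subgraph induced by $\H$.

\begin{lemma}\label{lem:mask}
Suppose $\C\ne\V$ is not a vertex cut, and mask a fixed sharing of $z$. Conditioned on the values exchanged on edges incident to $\C$, the masked entries of $\H$ are uniform subject to all $n$ masked entries having sum $z$.
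\end{lemma}

\begin{lemma}[\cite{hm,maurer}]\label{lem:finite}
Let $\B$ be $Q^2$. On a complete network, any arithmetic circuit over $\mathbb{F}_2$, with inputs and outputs assigned to individual agents, can be evaluated exactly so that the distribution of the view of each $\C\in\B$ is determined by its own inputs and outputs. The number of rounds depends only on the multiplicative depth.
\end{lemma}

If each agent encodes a finite input by its indicator vector, every output bit is a polynomial of degree at most $n$. Hence Lemma~\ref{lem:finite} evaluates every finite function in a number of rounds bounded in terms of $n$ alone.

\subsection{Problem Formulation}

Agent $i$ holds $s_i\in[0,1]^{d_i}$, where $d_i\ge1$. Other compact boxes reduce to this one by scaling. We list the scalar coordinates of $s=(s_1,\dots,s_n)$ as $x_a$, $a\in I$, and write $I_S$ for those held by $S\subseteq\V$. Partial derivatives of $f$ are denoted $f_a$ and $f_{ab}$.

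\begin{definition}
A function $f:[0,1]^I\to\R$ is \emph{regular} if it is real analytic on a neighborhood of the box and no $f_a$ has a zero in the box.
\end{definition}

Throughout, $f$ is regular unless stated otherwise. Replacing $x_a$ by $1-x_a$ where necessary, we assume in the proofs that every $f_a$ is positive.

A protocol runs for finitely or countably many rounds over private links. Each agent has independent private coins, taking values in a standard Borel space. In each round it sends each neighbor a real number, which is a Borel function of its input, its coins and the messages received so far. A sequence of reals can be encoded as one such message.

All agents follow the protocol. The random variable $\view_\C(s)$ consists of the inputs, coins and received messages of the agents in $\C$. An agent's output is a Borel function of its entire view, so it may be the limit of an iteration.

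\begin{definition}
Let $\A$ be a family of subsets of $\V$, called \emph{coalitions}, and let $\eps\ge0$. An \emph{$\eps$-protocol} for $(f,\G,\A)$ satisfies:
\begin{enumerate}
\item For every $s$, each agent's output is within $\eps$ of $f(s)$ with probability at least $1-\eps$.
\item If $\C\in\A$, $s_\C=s'_\C$ and $f(s)=f(s')$, then $\view_\C(s)$ and $\view_\C(s')$ have statistical distance at most $\eps$.
\end{enumerate}
\end{definition}

For $\eps=0$ and $f$ the average, this is the notion of privacy in~\cite{gkc}.

\begin{definition}
The family $\A$ is \emph{admissible} if, whenever $\C,\C'\in\A$ have union $\V$, there are complementary sets $\D,\D'\in\A$ with $\D\subseteq\C$ and $\D'\subseteq\C'$.
\end{definition}

A family closed under subsets is admissible. So is the family $\A_\G$ of all sets that are not vertex cuts. To see this, note that $\V\setminus\C$ and $\V\setminus\C'$ are disjoint and connected. If both are nonempty, grow them one adjacent vertex at a time into a partition of $\V$ into two connected sets. Otherwise use $\emptyset$ and $\V$.

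\begin{definition}
Let $M\subseteq I$, and write inputs as $(x,y)$ with $x\in[0,1]^M$. The set $M$ is \emph{separable} if $f(x,y)=f(x',y)$ implies $f(x,y')=f(x',y')$ for all $y'$. A set $S$ of agents is separable if $I_S$ is.
\end{definition}

Our characterization consists of two conditions:
\begin{itemize}
\item[(C1)] No member of $\A$ is a vertex cut of $\G$.
\item[(C2)] Whenever $\D$ and $\V\setminus\D$ both belong to $\A$, at least one of them is separable.
\end{itemize}

\section{Private Distributed Consensus on Regular Functions}

We first write $f$ as a formula adapted to its separable sets. We then give the protocol, its privacy analysis and the converse. Proofs not given here are in the Appendix.

\subsection{A Formula for the Function}

For distinct $a,b\in I$, define the function
\[
m_{ab}=m_{ba}=\frac{f_{ab}}{f_af_b}.
\]
A nonempty set $M\subseteq I$ is a \emph{module} if
\begin{equation}\label{eq:module}
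m_{ac}\equiv m_{bc}\quad\text{for all }a,b\in M,\ c\notin M.
\end{equation}
An \emph{aggregate} of $M$ is an analytic function $\phi(x_M)$ with positive partial derivatives whose gradient is everywhere parallel to $(f_a)_{a\in M}$.

\begin{lemma}\label{lem:sep}
For nonempty $M\subseteq I$, the following are equivalent: $M$ is separable; $M$ is a module; $f_a/f_b$ depends only on $x_M$ for all $a,b\in M$. Every module has an aggregate. Every aggregate $\phi$ of $M$ satisfies, for each $y$,
\begin{equation}\label{eq:agg}
\phi(x)=\phi(x')\iff f(x,y)=f(x',y).
\end{equation}
\end{lemma}

A module is \emph{strong} if it overlaps no module. Ordered by inclusion, the strong modules form a tree with root $I$ and the singletons as leaves. The children of an internal node partition it. A node is \emph{additive} if it is the smallest strong module containing some module that is not strong.

\begin{lemma}\label{lem:add}
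Let $P$ be an additive node with children $K_1,\dots,K_r$. Then $r\ge3$, and there are aggregates $h_j$ of $K_j$ such that $\sum_jh_j$ is an aggregate of $P$.
\end{lemma}

Aggregates may be shifted and multiplied by positive constants. For each node $P$, choose an aggregate $\phi_P$ with values in $[0,1/2]$, taking $\phi_I$ to be an affine function of $f$. At an additive node, arrange that $h_j\ge0$ and $\sum_jh_j\le1/2$. The formula computes $\phi_P$ from $\phi_{K_1},\dots,\phi_{K_r}$ as follows.
\begin{itemize}
\item If $P$ is not additive, it uses one \emph{gate} with $r$ inputs.
\item If $P$ is additive, it uses a unary gate $\phi_{K_j}\mapsto h_j$ for each $j$, then an addition, and then a unary gate $\sum_jh_j\mapsto\phi_P$. Additions are not counted as gates.
\end{itemize}

Thus each gate computes an aggregate of a strong module $P$ from aggregates of the blocks of a partition of $P$. For a unary gate, the only block is $P$. The \emph{branches} of the gate are these blocks together with $I\setminus P$.

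Changing one block at a time and applying~\eqref{eq:agg} shows that a gate's output is a function of its inputs. This function is continuous, because a continuous map from a compact box onto its image is a quotient map. By Tietze's theorem it extends to a continuous function $\T^r\to[0,1/2]$, where $r$ is the number of inputs.

\subsection{The Protocol}

Gates are evaluated with the following tool.

\begin{lemma}\label{lem:gate}
Let $\B$ be $Q^2$ and let $\Phi:\T^r\to[0,1/2]$ be continuous. There is a finite-round protocol on the complete network in which agent $i$ inputs $u_i\in\T^r$ and outputs $v_i\in\T$, such that $\sum_iv_i=\Phi(\sum_iu_i)$ in $\T$ almost surely. For each $\C\in\B$, the distribution of its view depends only on $u_\C$.
\end{lemma}

A coalition $\C$ is \emph{entitled} at a gate if $I_{\V\setminus\C}$ lies within one branch of that gate.

We first describe the protocol on a complete network. Its first phase is as follows.
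\begin{enumerate}
\item For each leaf $\{a\}$, the owner of $x_a$ takes $\phi_{\{a\}}(x_a)$ as its share. All other shares are zero.
\item The agents process the formula from the leaves upward. At an addition they add their shares locally. At a gate they mask each input sharing afresh and apply Lemma~\ref{lem:gate}, with $\B$ the members of $\A$ that are \emph{not entitled at that gate}.
\item They mask the sharing of $\phi_I$, obtaining effective inputs $\tilde s_1,\dots,\tilde s_n$.
\end{enumerate}
In the second phase the effective inputs are made public. Their sum modulo one is $\phi_I$, which determines $f(s)$.

On a general network, the protocol of~\cite{gkc} supplies the missing links. To send $z\in\T$ from $i$ to $j$, agent $i$ takes the entry $z$, agent $j$ takes a fresh uniform pad, and all others take zero. The agents mask this vector on $\G$ and flood the masked entries. Agent $j$ subtracts its pad from their sum.

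\subsection{Privacy Analysis}

The next lemma justifies Step~2. It is the only place where the construction uses (C2).

\begin{lemma}\label{lem:key}
Suppose $\A$ is admissible and (C2) holds. At every gate:
\begin{enumerate}
\item If $\C$ is entitled, the gate's input values are determined by $s_\C$ and $f(s)$.
\item The coalitions that are not entitled form a $Q^2$ family.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let the gate compute an aggregate of $P$. If $I_\H\subseteq I\setminus P$, all its inputs are functions of $s_\C$. If $I_\H$ lies in a block $K$, the inputs for the other blocks are functions of $s_\C$. The input for $K$ is determined by $s_\C$ and $f(s)$, by~\eqref{eq:agg}. This proves the first part.

Suppose two coalitions that are not entitled have union $\V$. By admissibility they contain complementary coalitions $\D,\D'$. Shrinking a coalition cannot make it entitled, so neither $I_\D$ nor $I_{\D'}$ lies in one branch. By (C2), one of these two sets is a module $M$. Since $P$ is strong, there are three cases.
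\begin{itemize}
\item If $M\cap P=\emptyset$, then $M$ lies in the branch $I\setminus P$.
\item If $M\supseteq P$, then $I\setminus M$ lies in that branch.
\item If $M\subsetneq P$ and the gate is unary, then $M$ lies in the branch $P$. If the gate is not unary, then $P$ is not additive. The smallest strong module containing $M$ is therefore smaller than $P$, and $M$ lies in a child of $P$.
\end{itemize}
Each case is a contradiction.
\end{IEEEproof}

A coalition that is not entitled learns nothing at the gate. An entitled coalition may learn all the input shares, but masking makes these uniform subject to sums it is allowed to know. This gives the following.

\begin{lemma}\label{lem:suff}
If $\A$ is admissible and (C1) and (C2) hold, the protocol above is a $0$-protocol for $(f,\G,\A)$.
\end{lemma}

\subsection{Converse and Characterization}

If (C2) fails, finitely many inputs already form an obstruction. Write inputs as $(x,y)$ according to a partition of the agents. For finite sets $X,Y$ of inputs of the two sides, join $x,x'\in X$ if $f(x,y)=f(x',y)$ for some $y\in Y$. Define a graph on $Y$ symmetrically.

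\begin{lemma}\label{lem:obs}
If neither side is separable, there are finite sets $X,Y$ for which both graphs are connected, and $f(x_0,y_0)\ne f(x_0,y_1)$ for some $x_0\in X$ and $y_0,y_1\in Y$.
\end{lemma}

On such inputs, neither side can be the first to reveal much without violating privacy.

\begin{lemma}\label{lem:nec}
If (C1) or (C2) fails, there is $\eps_0>0$ such that $(f,\G,\A)$ has no $\eps$-protocol with $\eps<\eps_0$.
\end{lemma}

Lemmas~\ref{lem:suff} and~\ref{lem:nec} together prove the main result.

\begin{theorem}\label{thm:main}
Let $f$ be regular, $\G$ connected and $\A$ admissible. The following are equivalent.
\begin{enumerate}
\item $(f,\G,\A)$ has an $\eps$-protocol for every $\eps>0$.
\item Conditions (C1) and (C2) hold.
\item $(f,\G,\A)$ has a $0$-protocol with finitely many rounds.
\end{enumerate}
\end{theorem}

When these hold, we say that $f$ is \emph{$\A$-private on $\G$}. Condition (C2) is vacuous for coalitions of size less than $n/2$. The next result shows what happens from $n/2$ onward.

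\begin{corollary}[Zero--one law]\label{cor:01}
Let $f$ be regular, let $n\ge4$, and let each agent hold one real input. The following are equivalent.
\begin{enumerate}
\item On the complete network, $f$ is private against all coalitions of size at most $\lceil n/2\rceil$.
\item On some $2$-connected network $\G$, $f$ is $\A_\G$-private.
\item For some agent $j$,
\begin{equation}\label{eq:form}
f(s)=F\Big(s_j,\sum_{i\ne j}h_i(s_i)\Big),
\end{equation}
where the $h_i$ are continuous and each $F(s_j,\cdot)$ is injective on the range of the sum.
\item On every connected network $\G$, $f$ is $\A_\G$-private.
\end{enumerate}
In this case one masked sum, followed by an announcement of $f(s)$, is a $0$-protocol for $(f,\G,\A_\G)$.
\end{corollary}

\begin{corollary}\label{cor:tree}
If $\G$ is a tree, a regular $f$ is $\A_\G$-private if and only if $\G$ can be rooted so that every agent, together with its descendants, forms a separable set.
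\end{corollary}

Theorem~\ref{thm:main} also gives information about any analytic $f$ that depends on all its variables. Such an $f$ is regular on a small box around almost every point. Moreover, the identity $f_{ac}f_b\equiv f_{bc}f_a$ holds on a small box if and only if it holds everywhere. With separability read through these identities, (C1) and (C2) are therefore necessary on the whole domain and sufficient near almost every point.

\section{Illustration}

In the first three examples, all variables lie in $[1,2]$.

\emph{A distinguished agent.} Let $f=s_1(s_2+s_3+s_4)$. Then $m_{12}=1/f$ and $m_{23}=0$. For $g(\sum_ih_i)$ with smooth $g$ and $h_i$, all the $m_{ab}$ coincide, so $f$ is not of that form. It does have the form~\eqref{eq:form}.

For $s=(1.5,1.2,1.7,1.1)$, agents $2,3,4$ enter $0.12$, $0.17$ and $0.11$ into a masked sum. Agent $1$ enters a uniform pad, say $0.85$. The public sum modulo one is $0.25$. Agent $1$ recovers $0.40$ and announces $f(s)=6$.

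\emph{Dependence on the coalitions.} Let $f=s_1s_2+s_3s_4$. Only $m_{12}$ and $m_{34}$ are nonzero, so the separable pairs are $\{1,2\}$ and $\{3,4\}$. On the complete network, a family closed under subsets can be tolerated unless it contains both $\{1,3\}$ and $\{2,4\}$, or both $\{1,4\}$ and $\{2,3\}$. The guarantee of~\cite{gkc} is attainable on the path $1,2,3,4$. It is not attainable on the $4$-cycle, where fewer sets are vertex cuts.

\emph{Sensor fusion.} Agent $i$ holds a weight $w_i$ and a weighted measurement $p_i$. The fused estimate is $f=\sum_ip_i/\sum_iw_i$. For $i\ne k$ we have $m_{p_ip_k}=0$ and $m_{w_ip_k}=1/f$, so no nonempty proper set of agents is separable. On the complete network, the estimate is private against $t$ agents exactly when $t<n/2$. Its numerator and denominator are each private for every $t$.

\emph{Smoothness does not suffice for the converse.} Let two agents hold $x,y\in[0,1]^2$, and put $\sigma=x_1+x_2$ and $\tau=y_1+y_2$. Take nonzero $C^\infty$ functions $\beta_1,\beta_2$ supported in $(0,1)$ and $(1,2)$ respectively. For small $\eta>0$, the function
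\[
f=\sigma+\tau+\eta\,\beta_1(\sigma)x_1\tau+\eta\,\beta_2(\sigma)y_1
\]
has positive partial derivatives, and neither agent is separable. It nevertheless has a perfectly private protocol. The first agent says whether $\sigma<1$, which is equivalent to $f<1+\tau$. If so, the second agent sends $\tau$; otherwise the first sends $\sigma$. The recipient announces $f$. Each message is determined by its recipient's input and $f$.

\section{Conclusion}

For regular functions and admissible families of passive coalitions, private computability is decided by vertex cuts and by the identities~\eqref{eq:module} on complementary coalitions. Allowing vanishing error and leakage does not enlarge the class. For $n\ge4$ scalar inputs on a $2$-connected network, one masked sum and one announcement compute every regular function that any protocol can compute with the guarantee of~\cite{gkc}.

The general protocol encodes infinitely many bits in a real message, and we make no claim about its efficiency. The protocol for~\eqref{eq:form} needs no such encoding, and the converse also covers algorithms of finite precision. The characterization does not cover vector-valued outputs or nonsmooth functions such as the median.

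\begin{thebibliography}{99}
\bibitem{gkc} N. Gupta, J. Katz and N. Chopra, ``Statistical privacy in distributed average consensus on bounded real inputs,'' \emph{American Control Conference}, 2019. arXiv:1903.09315.
\bibitem{gkc18} N. Gupta, J. Katz and N. Chopra, ``Information-theoretic privacy in distributed average consensus,'' arXiv:1809.01794.
\bibitem{ggcv} N. Gupta, S. Gade, N. Chopra and N. H. Vaidya, ``Preserving statistical privacy in distributed optimization,'' arXiv:2004.01312.
\bibitem{sma} M. Soleymani, H. Mahdavifar and A. S. Avestimehr, ``Privacy-preserving distributed learning in the analog domain,'' arXiv:2007.08803.
\bibitem{cdjc} V. R. Cadambe, A. Devulapalli, H. Jeong and F. P. Calmon, ``Differentially private secure multiplication: Hiding information in the rubble of noise,'' arXiv:2309.16105.
\bibitem{hc} H. Hu and V. R. Cadambe, ``Differentially private secure multiplication: Beyond two multiplicands,'' arXiv:2603.08944.
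\bibitem{yghl} W. Yu, J. S. Gundersen, R. Heusdens and Q. Li, ``When is distributed nonlinear aggregation private? Optimality and information-theoretical bounds,'' arXiv:2601.13001.
\bibitem{cgk95} B. Chor, M. Ger\'eb-Graus and E. Kushilevitz, ``Private computations over the integers,'' \emph{SIAM J. Comput.}, vol. 24, 1995.
\bibitem{bgw} M. Ben-Or, S. Goldwasser and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' \emph{STOC}, 1988.
\bibitem{ccd} D. Chaum, C. Cr\'epeau and I. Damg{\aa}rd, ``Multiparty unconditionally secure protocols,'' \emph{STOC}, 1988.
\bibitem{hm} M. Hirt and U. Maurer, ``Player simulation and general adversary structures in perfect multiparty computation,'' \emph{J. Cryptology}, vol. 13, 2000.
\bibitem{kush} E. Kushilevitz, ``Privacy and communication complexity,'' \emph{SIAM J. Discrete Math.}, vol. 5, 1992.
\bibitem{beaver} D. Beaver, ``Perfect privacy for two-party protocols,'' technical report, Harvard University, 1989.
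\bibitem{ck} B. Chor and E. Kushilevitz, ``A zero-one law for Boolean privacy,'' \emph{SIAM J. Discrete Math.}, vol. 4, 1991.
\bibitem{ci} B. Chor and Y. Ishai, ``On privacy and partition arguments,'' \emph{Inform. and Comput.}, vol. 167, 2001.
\bibitem{cgk94} B. Chor, M. Ger\'eb-Graus and E. Kushilevitz, ``On the structure of the privacy hierarchy,'' \emph{J. Cryptology}, vol. 7, 1994.
\bibitem{leontief} W. Leontief, ``A note on the interrelation of subsets of independent variables of a continuous function with continuous first derivatives,'' \emph{Bull. Amer. Math. Soc.}, vol. 53, 1947.
\bibitem{gorman} W. M. Gorman, ``The structure of utility functions,'' \emph{Rev. Econom. Stud.}, vol. 35, 1968.
\bibitem{er} A. Ehrenfeucht and G. Rozenberg, ``Theory of 2-structures,'' Parts I and II, \emph{Theoret. Comput. Sci.}, vol. 70, 1990.
\bibitem{mpr} H. K. Maji, M. Prabhakaran and M. Rosulek, ``Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation,'' \emph{TCC}, 2009.
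\bibitem{kmr} R. K\"unzler, J. M\"uller-Quade and D. Raub, ``Secure computability of functions in the IT setting with dishonest majority and applications to long-term security,'' \emph{TCC}, 2009.
\bibitem{maurer} U. Maurer, ``Secure multi-party computation made simple,'' \emph{Discrete Appl. Math.}, vol. 154, 2006.
\bibitem{prww} G. Puccetti, P. Rigo, B. Wang and R. Wang, ``Centers of probability measures without the mean,'' arXiv:1704.02660.
\bibitem{agm} N. Alon, O. Goldreich and Y. Mansour, ``Almost $k$-wise independence versus $k$-wise independence,'' \emph{Inform. Process. Lett.}, vol. 88, 2003.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. System Sci.}, vol. 68, 2004.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:sep}}

We first show that two smooth functions $\phi,\psi$ on a box, with positive partial derivatives and parallel gradients, have the same level sets. Let $x\ne x'$ and $\phi(x)=\phi(x')$. The positive and negative parts of $x'-x$ are then both nonzero. For $u,v\in[0,1]$, the point
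\[
z(u,v)=x+u(x'-x)^+-v(x'-x)^-
\]
lies in the box. The function $\phi(z(u,v))$ has positive derivative in $u$ and negative derivative in $v$, and
\[
\phi(z(u,0))\ge\phi(x)\ge\phi(z(u,1)).
\]
So $\phi(z(u,v))=\phi(x)$ has a unique solution $v(u)$, which is smooth, with $v(0)=0$ and $v(1)=1$. Along this path $\psi$ also has zero derivative, so $\psi(x)=\psi(x')$. The reverse implication is symmetric. Taking $\psi=f(\cdot,y)$ proves~\eqref{eq:agg}.

For $a,b\in M$ and $c\notin M$,
\[
\partial_c\log(f_a/f_b)=f_c\,(m_{ac}-m_{bc}).
\]
Thus $M$ is a module exactly when these ratios depend only on $x_M$. In that case $f(x_M,0)$ is an aggregate, and~\eqref{eq:agg} shows that $M$ is separable.

Conversely, let $M$ be separable. The functions $f(\cdot,y)$ and $f(\cdot,y')$ have the same level hypersurfaces. Their gradients are therefore parallel in the interior, and everywhere by continuity. Hence the ratios do not depend on $y$.

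\subsection{Proof of Lemma~\ref{lem:add}}

By~\eqref{eq:module}, the union of two intersecting modules is a module.

\emph{Step 1: every union of children is a module.} Let $M_0$ be a module that is not strong and whose smallest strong superset is $P$. Choose a maximal module $M$ with $M_0\subseteq M\subsetneq P$. It is not strong, so it overlaps a module $M'$. Since $P$ is strong, $M'\subseteq P$. By maximality, $M\cup M'=P$.

Fix $a_0\in M\setminus M'$ and $c_0\in M'\setminus M$, and put $\gamma=m_{a_0c_0}$. For $a\in M$ and $c\in P\setminus M$,
\[
m_{ac}\equiv m_{a_0c}\equiv\gamma.
\]
So the graph on $P$ that joins $a,b$ when $m_{ab}\not\equiv\gamma$ is disconnected. Let $K_1,\dots,K_r$ be its components. Since $P$ is a module, every nonempty union of components is a module.

Each $K_j$ is strong. Suppose a module $L$ overlaps it. Then $L\subseteq P$, since $P$ is strong. Choose $c\in L\setminus K_j$, and an edge $ab$ within $K_j$ with $a\in L$ and $b\notin L$. Then $m_{ab}\equiv m_{cb}\equiv\gamma$, a contradiction.

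A strong module strictly between $K_j$ and $P$ would be a union of at least two components that omits some $K_l$. It would overlap the module $K_j\cup K_l$, which is impossible. So the components are the children of $P$. Finally, $M_0$ is a union of at least two of them but not all, so $r\ge3$.

\emph{Step 2: additivity.} For $a\in K_i$, choose $c\in P\setminus K_i$ and define
\[
w_a(x_{K_i})=f_c(0)\,\frac{f_a}{f_c}(x_{K_i},0),
\]
where all variables outside $K_i$ are set to zero. This does not depend on the choice of $c$, since $P\setminus K_i$ is a module.

Let $a\in K_i$ and $b\in K_j$ with $i\ne j$, and choose $c$ in a third child. Every union of two children is a module. With $z=(x_{K_i},x_{K_j},0)$, Lemma~\ref{lem:sep} therefore gives
\[
\frac{f_a}{f_b}(x)=\frac{f_a}{f_b}(z)=\frac{(f_a/f_c)(z)}{(f_b/f_c)(z)}=\frac{w_a(x_{K_i})}{w_b(x_{K_j})}.
\]
Hence $f_a=\lambda w_a$ for all $a\in P$, with one positive function $\lambda$.

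For $a,c$ in different children, $f_{ac}=f_{ca}$ gives $w_a\partial_c\lambda=w_c\partial_a\lambda$. So $\partial_a\lambda/w_a$ is the same for all $a\in P$. For $a,b$ in the same child, $f_{ab}=f_{ba}$ now gives $\partial_bw_a=\partial_aw_b$. Thus $(w_a)_{a\in K_i}$ is the gradient of a function $h_i(x_{K_i})$ on the box. By $f_a=\lambda w_a$, each $h_i$ is an aggregate of $K_i$, and their sum is an aggregate of $P$.

\subsection{Proof of Lemma~\ref{lem:gate}}

We may assume that $\B$ contains $\emptyset$ and is closed under subsets. We will write the output as a series of finite functions and share each term. A series of uniform shares would not converge, so we first construct shares that are usually small. Distributions with equal one-dimensional marginals and different constant sums appear in~\cite{prww}. The correction of marginals below is in the spirit of~\cite{agm}.

\emph{Step 1: small shares.} For integers $q\ge2$ and $L\ge1$, we construct distributions $\nu_0,\nu_1$ on $\Z_q^n$, with rational weights, such that:
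\begin{itemize}
\item under $\nu_e$ the coordinates have sum $e$;
\item $\nu_0$ and $\nu_1$ have the same marginal on each $\C\in\B$;
\item under either, with probability at least $1-3^n/L$, every coordinate has a representative in $[-nL,nL]$.
\end{itemize}

Let $\mu_e$ be the distribution modulo $q$ of
\[
\Big(z_1,\dots,z_{n-1},\ e-\sum_{i<n}z_i\Big),
\]
where the $z_i$ are independent and uniform in $\{1,\dots,L\}$. For $S\ne\V$, let $\sigma_S$ be the marginal of $\mu_1-\mu_0$ on $S$. Its positive and negative parts have equal mass, at most $1/L$. Indeed, $\sigma_S=0$ if $n\notin S$. Otherwise, shifting one $z_i$ with $i\notin S$ by one matches the two marginals outside an event of probability $1/L$.

For $S\in\B$, put
\[
c_S=\sum_{S'\in\B,\ S'\supseteq S}(-1)^{|S'\setminus S|}.
\]
Then $\sum_S|c_S|\le3^n$, and $\sum_{S\supseteq U}c_S=1$ for every $U\in\B$. For $\C\in\B$, downward induction on $U\subseteq\C$ gives
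\begin{equation}\label{eq:mob}
\sum_{S:\,S\cap\C=U}c_S=\begin{cases}1,&U=\C,\\0,&U\ne\C.\end{cases}
\end{equation}

For a measure $\rho$ on $\Z_q^S$, let $J_e\rho$ be the measure on $\Z_q^n$ obtained by choosing the remaining coordinates uniformly subject to total sum $e$. For $S,\C\in\B$ we have $S\cup\C\ne\V$. The marginal of $J_e\rho$ on $\C$ is therefore $\rho_{S\cap\C}\otimes\mathrm{unif}_{\C\setminus S}$, whatever $e$ is. Define
\begin{align*}
Z\nu_0&=\mu_0+\sum_{S\in\B}J_0\big((c_S\sigma_S)^+\big),\\
Z\nu_1&=\mu_1+\sum_{S\in\B}J_1\big((c_S\sigma_S)^-\big),
\end{align*}
where $Z\in[1,1+3^n/L]$ is the common mass of the right sides. The marginal of $Z(\nu_1-\nu_0)$ on $\C$ is
\[
\sigma_\C-\sum_{S\in\B}c_S\,\sigma_{S\cap\C}\otimes\mathrm{unif}_{\C\setminus S},
\]
which is zero by~\eqref{eq:mob}. The first property is clear, and the third follows from $\nu_e\ge\mu_e/Z$.

\emph{Step 2: a series of finite functions.} Put $\Psi(u)=\Phi(\sum_iu_i)$. By uniform continuity, for each $k\ge1$ there is a function $\psi_k$ of finitely many binary digits of $u$, with values in $2^{-k}\Z$, such that
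\[
0\le\Psi-\psi_k<2^{1-k}.
\]
Set $\psi_0=0$, and replace $\psi_k$ by $\max_{l\le k}\psi_l$. Then $e_k=2^k(\psi_k-\psi_{k-1})$ takes values in $\{0,1,2,3\}$, and $\Psi=\sum_{k\ge1}2^{-k}e_k$.

Apply Step~1 with $q=2^k$ and $L=k^2$. Let $\nu^{k,e}$ be the convolution of $e$ copies of $\nu_1$ and $3-e$ copies of $\nu_0$. Its marginals on members of $\B$ do not depend on $e$. These four distributions have rational weights, so they can be sampled from a uniform seed in one finite cyclic group.

\emph{Step 3: the protocol.} For each $k$, the agents use Lemma~\ref{lem:finite} to sample $z^k\sim\nu^{k,e_k(u)}$ and deliver $z_i^k$ to agent $i$. Each agent supplies the required digits and a uniform group element. The seed is the sum of these elements.

The seed is independent of the elements supplied by any $\C\in\B$, because $\C\ne\V$. So the joint distribution of the inputs and outputs of $\C$ depends only on $u_\C$. The same then holds for its view. The runs use independent coins and a bounded number of rounds. They are executed in parallel, with each sequence of bits encoded as one real message.

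Represent $z_i^k$ by an integer of least absolute value. Since $\sum_k3^{n+1}/k^2<\infty$, the Borel--Cantelli lemma shows that almost surely $|z_i^k|\le3nk^2$ for all large $k$. Agent $i$ outputs
\[
v_i=\sum_{k\ge1}2^{-k}z_i^k\pmod 1,
\]
or zero if the series diverges. For each $k$, we have $\sum_i2^{-k}z_i^k=2^{-k}e_k$ modulo one. Hence $\sum_iv_i=\Psi(u)$ in $\T$ almost surely.

\subsection{Proof of Lemma~\ref{lem:suff}}

By Lemma~\ref{lem:key}, Lemma~\ref{lem:gate} applies at every gate. The formula is finite, so the protocol has finitely many rounds and every sharing is correct almost surely.

Fix $\C\in\A$. We may assume $\C\ne\V$. Consider first the complete network, and treat the masking and evaluation at a gate as one step. Condition on the entire execution before that step. We claim that the distribution of the new part of the view of $\C$ depends only on its earlier view and on $(s_\C,f(s))$.

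The masking values seen by $\C$ are fresh and uniform. Together with its old shares, they determine its masked shares $u_\C$. If $\C$ is not entitled, the claim now follows from Lemma~\ref{lem:gate}.

If $\C$ is entitled, Lemma~\ref{lem:mask} shows that $u_\H$ is uniform subject to $\sum_iu_i$ being the vector of the gate's input values. By Lemma~\ref{lem:key}, that vector is determined by $(s_\C,f(s))$. So all of $u$ can be sampled from the stated data. The whole evaluation of the gate can then be sampled with fresh coins. This proves the claim.

The same argument covers the final masking and publication, since $\phi_I$ is a function of $f(s)$. Additions add nothing to the view. By induction over the steps, the distribution of $\view_\C(s)$ depends only on $(s_\C,f(s))$.

Now consider $\G$, and condition on the execution for the complete network. The transmissions use independent coins. By (C1) and Lemma~\ref{lem:mask}, the view of $\C$ in a transmission from $i$ to $j$ can be sampled from its own entries and the sum of the entries of $\H$.

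Each entry of $\C$ is zero, a message it sends, or a fresh pad. If $j\notin\C$, the sum over $\H$ is uniform because of the pad. If $j\in\C$, that sum is zero or a message that $\C$ receives. So the view on $\G$ can be sampled from the view on the complete network, and privacy is preserved.

\subsection{Proof of Lemma~\ref{lem:obs}}

By Lemma~\ref{lem:sep}, there are variables $a,b$ of the first side and $c$ of the second with $\partial_c(f_a/f_b)\not\equiv0$. Likewise, there are variables $a',b'$ of the second side and $c'$ of the first with $\partial_{c'}(f_{a'}/f_{b'})\not\equiv0$. Both functions are analytic, so there is an open box $U\times W$ in the domain on which neither vanishes.

Choose distinct $y_0,y_1\in W$ that differ only in coordinate $c$. Then $f(x,y_0)\ne f(x,y_1)$ for every $x$. Also, for every $x\in U$, the ratio $f_a/f_b$ differs at $(x,y_0)$ and $(x,y_1)$. Hence $f(\cdot,y_0)$ and $f(\cdot,y_1)$ have linearly independent gradients throughout $U$. Near each point they are the first two coordinates of a chart onto an open cube.

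Any two points of that cube are joined by two steps, one preserving the first coordinate and one preserving the second. So the equivalence relation on $U$ generated by equality of $f(\cdot,y_0)$ or of $f(\cdot,y_1)$ has open classes. Since $U$ is connected, there is only one class.

Choose distinct $x_0,x_1\in U$ that differ only in coordinate $c'$. By symmetry, the corresponding relation on $W$ also has one class. Let $X$ be a finite chain from $x_0$ to $x_1$, and let $Y$ be a finite chain from $y_0$ to $y_1$. Each step in $X$ is witnessed by $y_0$ or $y_1$, which lie in $Y$. Each step in $Y$ is witnessed by $x_0$ or $x_1$, which lie in $X$. Both graphs are therefore connected.

\subsection{Proof of Lemma~\ref{lem:nec}}

\emph{Step 1: product form.} Fix a protocol and a partition of the agents into two sides, with coins $\omega,\omega'$ and inputs restricted to finite sets $X,Y$. In each round, list the messages from the first side to the second as one message, followed by those in the other direction as another. Each message of this \emph{transcript} is a Borel function of the sending side's input, its coins and the earlier transcript.

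Let $P_{xy}$ be the distribution of the execution on input $(x,y)$. If $\tau$ denotes the first $k$ messages, the joint distribution of $(\tau,\omega,\omega')$ has the form
\begin{equation}\label{eq:prod}
\begin{split}
&A_k(x,\tau)\,B_k(y,\tau)\,Q_k(d\tau)\\
&\qquad\times\kappa_k(x,\tau;d\omega)\,\kappa'_k(y,\tau;d\omega').
\end{split}
\end{equation}
Here $A_k,B_k\ge0$, $Q_k$ is a probability measure, and $\kappa_k,\kappa'_k$ are probability kernels.

To prove this, start with $A_0=B_0=1$. Suppose the first side sends the next message $z$. Disintegrate the distribution of $(z,\omega)$ under $\kappa_k(x,\tau;\cdot)$ as
\[
\pi(x,\tau;dz)\,\kappa_{k+1}(x,\tau,z;d\omega).
\]
Let $\bar\pi$ be the average of $\pi$ over $x\in X$. Put $Q_{k+1}=Q_k\otimes\bar\pi$ and $A_{k+1}=A_k\,d\pi/d\bar\pi$, and leave $B_k$ and $\kappa'_k$ unchanged. Jointly measurable versions exist because the spaces are standard Borel. The other case is symmetric.

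\emph{Step 2: (C2) fails.} Take an $\eps$-protocol and two complementary coalitions, neither of them separable. Both see the transcript. Let $X,Y$ be given by Lemma~\ref{lem:obs}, and fix spanning trees of the two graphs. Put $N=\max(|X|,|Y|)$ and $\theta=2^{-1/N}$, so that $1-\theta\ge1/(2N)$.

Call a prefix \emph{balanced} if
\[
\max_xA_k\le2\min_xA_k\quad\text{and}\quad\max_yB_k\le2\min_yB_k.
\]
Let $T$ be the length of the first unbalanced prefix, or $\infty$ if there is none.

Suppose $T<\infty$ and the first side sent message $T$. The inequality for $B_T$ still holds, so the one for $A_T$ fails. Follow the tree on $X$ from a maximizer of $A_T$ to a minimizer. Some step must reduce $A_T$ by a factor smaller than $\theta$. The first such step $(x,x')$ satisfies
\begin{equation}\label{eq:drop}
A_T(x')<\theta A_T(x),\qquad A_T(x)\ge\tfrac12\max A_T.
\end{equation}

For an oriented tree edge $(x,x')$, let $E$ be the event that $T<\infty$, the first side sent message $T$, and~\eqref{eq:drop} holds. Choose $y\in Y$ with $f(x,y)=f(x',y)$. Applying~\eqref{eq:prod} for each value of $T$ and summing gives
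\[
P_{x'y}(E)\le\theta P_{xy}(E),\qquad P_{x_0y_0}(E)\le4P_{xy}(E).
\]
Privacy against the second side gives $(1-\theta)P_{xy}(E)\le\eps$. Hence $P_{x_0y_0}(E)\le8N\eps$. The same bound holds with the sides exchanged. The two trees have fewer than $4N$ oriented edges, so
\[
P_{x_0y_0}(T<\infty)\le32N^2\eps.
\]

Let $O$ be an event determined by $\omega$ and the first $k$ messages. By~\eqref{eq:prod},
\begin{align*}
P_{x_0y_0}(O,\ T=\infty)&\le P_{x_0y_0}(O,\ T>k)\\
&\le2P_{x_0y_1}(O).
\end{align*}
By the monotone class theorem, the inequality between the outer terms holds for all events determined by $\omega$ and the full transcript.

Take $O$ to be the event that a fixed agent of the first side outputs a value within $\eps$ of $f(x_0,y_0)$. Put $\Delta=|f(x_0,y_0)-f(x_0,y_1)|>0$. If $2\eps<\Delta$, correctness gives $1-\eps-32N^2\eps\le2\eps$. Therefore
\[
\eps\ge\min\Big\{\frac\Delta2,\ \frac1{32N^2+3}\Big\},
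\]
and this bound does not depend on the protocol.

\emph{Step 3: (C1) fails.} We use the cut-and-paste argument for Hellinger distance~\cite{bjks}. Let $\C\in\A$ be a vertex cut. Take one component of the graph left by deleting $\C$ as the first side, and all other agents as the second. Then $\C$ sees the transcript.

Starting from an interior input $(x,y)$, slightly increase one variable of the first side, and compensate by decreasing a variable held in another component. This gives an input $(x',y')$ that agrees with $(x,y)$ on $\C$ and satisfies
\[
f(x',y')=f(x,y)\ne f(x,y').
\]

Apply Step~1 to $X=\{x,x'\}$ and $Y=\{y,y'\}$. Write $A,A',B,B'$ for the corresponding factors in~\eqref{eq:prod}. Privacy against $\C$ gives
\[
\int\sqrt{AA'BB'}\,dQ_k\ge\int\min(AB,A'B')\,dQ_k\ge1-\eps.
\]
By the Cauchy--Schwarz inequality,
\[
(1-\eps)^2\le\int A\sqrt{BB'}\,dQ_k\int A'\sqrt{BB'}\,dQ_k.
\]
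The second integral is at most one. The first is the Hellinger affinity of the prefixes under $P_{xy}$ and $P_{xy'}$. Their statistical distance is thus at most $\sqrt{1-(1-\eps)^4}\le2\sqrt\eps$.

The kernel $\kappa_k$ is the same for these two inputs, so the bound still holds when $\omega$ is included. By the monotone class theorem, it holds for the entire view of the first side. If $2\eps<|f(x,y)-f(x,y')|$, correctness makes that distance at least $1-2\eps$. This is impossible when also $\eps<1/10$.

\subsection{Proof of Corollary~\ref{cor:01}}

Statement 4 implies statements 1 and 2, by taking the complete network.

Assume statement 3. The function $F$ is continuous by the quotient argument used for gates. Scale and shift the $h_i$ so that they are nonnegative with sum at most $1/2$. Each agent $i\ne j$ enters $h_i(s_i)$ into a masked sum, and agent $j$ enters a uniform pad. Agent $j$ recovers the sum, evaluates $F$ and floods the result.

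Let $\C\in\A_\G$. If $j\notin\C$, the sum of the entries of $\H$ is uniform. If $j\in\C$, it is determined by $s_\C$ and $f(s)$, by injectivity. Lemma~\ref{lem:mask} gives privacy in both cases. This proves statement 4 and the last sentence of the corollary.

Now assume statement 1 or 2, and identify $I$ with $\V$. Let $P\subseteq\V$ satisfy $2\le|P|\le n-2$. We claim that there are complementary coalitions, each meeting both $P$ and $\V\setminus P$.

Under statement 1, choose such sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Under statement 2, there are two disjoint edges between $P$ and $\V\setminus P$. Otherwise, by K\"onig's theorem, one vertex would cover all such edges and be a vertex cut. Grow the two edges into a partition of $\V$ into two connected sets. This proves the claim.

Both coalitions overlap $P$, and by Theorem~\ref{thm:main} one of them is a module. So no set of size between $2$ and $n-2$ is a strong module, while some module has such a size. In particular, an additive node exists.

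The only possible internal nodes are $\V$ and one set $\V\setminus\{j\}$, since two such sets would overlap. If $\V\setminus\{j\}$ is strong, then $\V$ has only two children. By Lemma~\ref{lem:add}, the additive node must then be $\V\setminus\{j\}$. Otherwise the additive node is $\V$. In both cases its children are singletons, and Lemma~\ref{lem:add} with~\eqref{eq:agg} gives~\eqref{eq:form}. In the second case any agent can serve as $j$.

\subsection{Proof of Corollary~\ref{cor:tree}}

Two nonempty complementary members of $\A_\G$ are the two sides of an edge. If the stated rooting exists, each edge has a separable side, so (C2) holds.

Conversely, assume (C2). We first note that if modules $M,M'$ overlap, then $M\setminus M'$ is a module. Only $c\in M\cap M'$ needs checking in~\eqref{eq:module}. For $a,b\in M\setminus M'$ and any $d\in M'\setminus M$,
\[
m_{ac}\equiv m_{ad}\equiv m_{bd}\equiv m_{bc}.
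\]

Suppose $U$ and $U'$ are disjoint sides of edges, neither of them separable. By (C2) their complements are separable, and $U'\ne\V\setminus U$. The complements therefore overlap. Their difference $U'$ is then separable, a contradiction.

So the sides that are not separable form a family of pairwise intersecting subtrees. By the Helly property for trees, some vertex belongs to all of them. Root the tree at that vertex. Every side that avoids the root is separable, and so is $\V$.

\end{document}
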